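# A Short Proof That Sparsest Triangular Maps Identify the Markov Equivalence Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Each ordering of a random vector determines a triangular monotonic increasing (TMI) map to independent noise. Xi, Gonzalez and Bloem-Reddy showed that, under faithfulness, an ordering with the sparsest Jacobian recovers the Markov equivalence class of the underlying DAG. We give a short proof from the definition of d-separation. In a sparsest ordering, two walks of length two show that, if any edge of the true DAG points backward, then one such edge can be reversed without changing any d-separation. Repeating this turns the true DAG into the graph of the Jacobian. The proof needs no moral graphs, no variable elimination, no theory of independence maps and no characterization of Markov equivalence. It also applies under restricted faithfulness.

## 1 Introduction

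The conditional independencies of a distribution carry information about the directed acyclic graph (DAG) that generated it. They determine at most its Markov equivalence class (MEC), the set of DAGs with the same d-separations. One way to find this class is to build a DAG for each ordering of the variables and keep one with the fewest edges (Raskutti and Uhler, 2018).

Xi et al. (2023) observed that a generative model can build these DAGs. A TMI map has the form

$$T(x)=\big(T_1(x_1),\;T_2(x_1,x_2),\;\dots,\;T_d(x_1,\dots,x_d)\big), \tag{1}$$

with each $T_k$ strictly increasing in $x_k$. For an ordering $\pi$ of $[d]=\{1,\dots,d\}$, let $T^\pi$ be the TMI map that reads $X\sim P_X$ in the order $\pi$ and transports it to a base distribution $P_\epsilon$. As in their setting, $P_X$ has a strictly positive density and the maps are differentiable.

Let $\mathcal H_\pi$ be the DAG with an edge $j\to k$, for $j\ne k$, whenever the component of $T^\pi$ belonging to $X_k$ has an $x_j$-derivative that is not identically zero. We call $\pi$ *sparsest* if it minimizes the number of edges of $\mathcal H_\pi$, or equivalently the number of non-vanishing entries of the Jacobian. Our contribution is a simpler proof of their main theorem, which we state together with its converse.

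**Theorem 1.1.** *Suppose that $P_X$ is faithful to a DAG $\mathcal G$ and that $P_\epsilon$ has independent coordinates. Then $\pi$ is sparsest if and only if $\mathcal H_\pi$ is Markov equivalent to $\mathcal G$.*

Earlier proofs compare features of $\mathcal H_\pi$ and $\mathcal G$ and then invoke a general theorem on Markov equivalence. We instead use the zeros of the Jacobian to move $\mathcal G$ to $\mathcal H_\pi$ one edge at a time. The argument is Lemma 3.1 and the three steps that follow it. The two standard background facts of Section 2 are proved in the Supplementary Material, so no result on graphical models is imported.

### 1.1 Related Works

**Proofs of Theorem 1.1.** Xi et al. (2023) compute the Jacobian pattern for every ordering by marginalizing a sequence of moral graphs. They deduce that a sparsest ordering has the correct skeleton and v-structures. The simplest earlier proof we know is that of Raskutti and Uhler (2018), stated for conditional independence tests. It shows that $P_X$ is Markov to every $\mathcal H_\pi$, identifies the skeleton by counting edges, and then identifies the v-structures. Both proofs finish with the theorem of Verma and Pearl (1990) that skeleton and v-structures determine all d-separations. That theorem supplies the passage from triples of nodes to arbitrary paths and conditioning sets. We keep the edge count, which is our Step 1, and use none of the other ingredients.

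**Covered edges.** The statement of Lemma 3.1, and the idea of finding a reversible edge by an extremal choice, are taken from Chickering (1995). He starts with two DAGs already known to be equivalent and argues from the Verma–Pearl theorem. Kočka et al. (2001) also treat that theorem through edge reversals. Here the reversible edge comes directly from sparsity, so v-structures are never compared. The greedy permutation algorithms of Solus et al. (2021) and Lam et al. (2022) are analysed with a stronger transformation theorem, conjectured by Meek (1997) and proved by Chickering (2002) and again by Peña (2011). We do not need it, although our argument extends to a short proof of it (Section 5.4).

**TMI maps and conditional independence.** The description of TMI maps by conditional CDFs is classical (see Bogachev et al., 2005), and Spantini et al. (2018) relate their sparsity to undirected graphical models. Akbari et al. (2023) use them for independence testing in causal discovery. Blørstad et al. (2026) learn the ordering and the sparsity jointly.

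## 2 Triangular Monotonic Maps and Conditional Independence

Whenever a single ordering is under discussion, we name the nodes so that it is $1<2<\dots<d$, and write $T$ for $T^\pi$. For $j<k$, put

$$S_{jk}=S_{kj}=[k]\setminus\{j,k\}.$$

The component $T_k$ is an increasing transformation of the conditional CDF of $X_k$ given $X_{1:k-1}$. This gives the standard equivalence (Section 5.1)

$$\partial_jT_k\equiv0\iff X_j\perp\!\!\!\perp X_k\mid X_{S_{jk}}. \tag{2}$$

### 2.1 Graphical Models and Open Walks

We write $Pa$, $Ch$ and $An$ for parents, children and ancestors. Every node counts as its own ancestor and descendant. The *skeleton* of a DAG is its set of adjacent pairs. An edge $k\to c$ is *backward* if $k>c$, and the ordering is *topological* if no edge is backward.

A *walk* is a sequence of nodes, with repetitions allowed, in which consecutive nodes are adjacent. An interior occurrence of a node is a *collider* if both of its edges on the walk point into it. The walk is *open given $S$* if its colliders lie in $S$ and its other interior occurrences lie outside $S$.

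Distinct nodes $a,b\notin S$ are *d-separated* by $S$ if no walk between them is open given $S$. Two sets are d-separated if all their pairs are. This familiar form of the definition (Shachter, 1998; Studený, 1998) agrees with the one by paths (Section 5.2).

The distribution $P_X$ is *faithful* to $\mathcal G$ if its conditional independencies are exactly the d-separations of $\mathcal G$. In that case (2) says that, for $j<k$,

$$j\to k\text{ in }\mathcal H_\pi\iff\mathcal G\text{ has a walk from }j\text{ to }k\text{ that is open given }S_{jk}. \tag{3}$$

## 3 Sparsest Orderings and Causal Discovery

An edge $x\to y$ is *covered* if $Pa(y)=Pa(x)\cup\{x\}$.

**Lemma 3.1.** *Reversing a covered edge of a DAG gives a DAG with the same d-separations.*

*Proof.* Let $x\to y$ be covered. A cycle after reversal would require a directed path $x\to\dots\to u\to y$ in the original graph with $u\ne x$. This is impossible, since $u$ would be a parent of $x$. The reversed edge is again covered. By symmetry, it suffices to turn an open walk between $a,b\notin S$ into one that is open after the reversal.

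Consider each maximal stretch of the walk inside $\{x,y\}$. Call its left or right end *entered* if the adjoining edge of the walk points into the stretch, and *free* otherwise. An entering edge comes from a common parent of $x$ and $y$, so it can be attached to either of them. The node at a free end is a non-collider or an endpoint of the walk, so it is outside $S$.

- If both ends are entered, the stretch contains a collider, which lies in $S$. Keep only that node.
- Otherwise keep only the nodes at the free ends. If there are two, merge them when they are equal and join them by $y\to x$ when they are not.

Attach any entering edges to the kept node. In the first case it is a collider in $S$. In the second case the kept nodes are outside $S$ and are not colliders. No occurrence outside the stretches changes its status, so the new walk is open. ∎

*Proof of Theorem 1.1.*

**Step 1: $\pi$ is sparsest exactly when $\mathcal H_\pi$ has the skeleton of $\mathcal G$.** A single edge is an open walk, so by (3) the skeleton of every $\mathcal H_\pi$ contains that of $\mathcal G$. It remains to show that equality is attained.

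Let $\pi$ be topological, and take a walk from $j$ to $k>j$ that is open given $S_{jk}$. Its largest node is $k$, since otherwise that node would be a collider outside $S_{jk}$. The node just before the first visit to $k$ is therefore a parent of $k$. It is not a collider, so it lies outside $S_{jk}$ and must be $j$. Hence $\mathcal H_\pi=\mathcal G$.

**Step 2: if $\pi$ is sparsest and $\mathcal G$ has a backward edge, then it has a covered backward edge.** Let $k$ be the largest node for which $C=Ch(k)\cap[k-1]$ is nonempty. By acyclicity, some $c\in C$ has no parent in $C$. By the choice of $k$, no parent of $k$ or $c$ exceeds $k$. By (3) and Step 1, two nodes $u,v$ joined by a walk open given $S_{uv}$ are adjacent in $\mathcal G$. We apply this twice.

- Suppose $i\to k$. Then $i,c<k$, so $i\to k\to c$ is open given $S_{ic}$. Thus $i$ and $c$ are adjacent, and acyclicity gives $i\to c$.
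- Suppose $i\to c$ and $i\ne k$. Then $i,c<k$, so $i\to c\leftarrow k$ is open given $S_{ik}$. Thus $i$ and $k$ are adjacent, and $i\notin C$ gives $i\to k$.

So $k\to c$ is covered.

**Step 3: reverse and repeat.** By Lemma 3.1, reversing this edge gives a DAG with the same d-separations and one fewer backward edge. Since $P_X$ is faithful to the new DAG, we can repeat until $\pi$ is topological. By Step 1, the DAG we reach is $\mathcal H_\pi$, which is therefore Markov equivalent to $\mathcal G$.

Conversely, if $\mathcal H_\pi$ is Markov equivalent to $\mathcal G$, then $P_X$ is faithful to $\mathcal H_\pi$. Step 1, with $\mathcal H_\pi$ in place of $\mathcal G$, shows that $\pi$ is sparsest. ∎

This completes the proof of the main theorem. Open walks also describe the orderings that are not sparsest. The next two results are known and were not used above. Short proofs are in the Supplementary Material.

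**Theorem 3.2** (Xi et al., 2023, Theorem 3.1). *Assume the setting of Theorem 1.1 and fix any ordering. Let $A_k=An([k])$ and $E_k=A_k\setminus[k]$. Let $\mathcal M_k$ be the moral graph on $A_k$, in which two nodes are joined if they are adjacent in $\mathcal G$ or have a common child in $A_k$. For $j<k$, we have $\partial_jT_k\not\equiv0$ if and only if*

$$j\in Pa(k)\cup Ch(k)\cup Pa(Ch(k)\cap A_k),$$

*or some connected component of $\mathcal M_k|_{E_k}$ is adjacent in $\mathcal M_k$ to both $j$ and $k$.*

**Theorem 3.3** (Chickering, 2002; Peña, 2011). *Assume the setting of Theorem 1.1. For every $\pi$, there is a sequence of DAGs from $\mathcal G$ to $\mathcal H_\pi$ in which each step adds an edge or reverses a covered edge.*

## 4 Discussion

**Restricted faithfulness.** Xi et al. (2023) note, citing Raskutti and Uhler (2018), that faithfulness can be weakened. Restricted faithfulness asks that d-separation imply conditional independence, and that the converse hold for pairs of nodes that are adjacent or have a common neighbour.

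Our proof that a sparsest ordering recovers the MEC covers this case. The implication from left to right in (3) uses only the first requirement. We applied the other implication only to walks with one or two edges. Finally, the assumption depends on $\mathcal G$ only through its skeleton and d-separations, so it survives each reversal. The still weaker sparsest Markov representation condition postulates that all sparsest Markovian DAGs are equivalent to $\mathcal G$, and we add nothing in that setting.

**Other definitions of equivalence.** A covered edge lies in no v-structure, before or after reversal. Reversal also preserves the set of densities that factorize along the graph, because

$$p(x\mid z)\,p(y\mid x,z)=p(y\mid z)\,p(x\mid y,z),$$

where $z$ stands for the common parents. The proof therefore shows directly that $\mathcal G$ and a sparsest $\mathcal H_\pi$ have the same d-separations, the same skeleton and v-structures, and the same factorizing densities.

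**Scope.** Like the original theorem, these results concern exact transport maps. They do not address estimating the maps or searching over orderings efficiently.

## 5 Supplementary Material

### 5.1 Proof of Equation (2)

Put $\epsilon=T(X)$ and let $F$ be the CDF of $\epsilon_k$. The map $(T_1,\dots,T_{k-1})$ is a continuous injection. Hence $X_{1:k-1}$ is a measurable function of $\epsilon_{1:k-1}$ and is independent of $\epsilon_k$. By monotonicity, $X_k\le t$ exactly when $\epsilon_k\le T_k(X_{1:k-1},t)$, so

$$P(X_k\le t\mid X_{1:k-1})=F\big(T_k(X_{1:k-1},t)\big)\quad\text{almost surely.}$$

If $u<v$ lie in the range of $T_k$, then $T_k^{-1}((u,v))$ is nonempty and open, so it has positive probability. Thus $F$ is strictly increasing on that range.

It follows that $X_j\perp\!\!\!\perp X_k\mid X_{S_{jk}}$ holds exactly when, for every $t$, the variable $T_k(X_{1:k-1},t)$ is almost surely a function of $X_{S_{jk}}$. Since the density is positive and $T_k$ is continuous, this means that $T_k$ does not depend on $x_j$. ∎

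### 5.2 Walks and Paths

Call a walk *weakly open given $S$* if its colliders lie in $An(S)$ and its other interior occurrences lie outside $S$. Pearl (2009, Definition 1.2.3) defines d-separation by the absence of a weakly open path. The following standard lemma shows that the two definitions agree.

**Lemma 5.1.** *Between two distinct nodes, an open walk, a weakly open walk and a weakly open path either all exist or all fail to exist.*

*Proof.* Open walks and weakly open paths are weakly open walks. A weakly open walk becomes open if each collider $v\notin S$ is replaced by the round trip $v\to\dots\to t\leftarrow\dots\leftarrow v$ along a shortest directed path from $v$ to $S$.

It remains to show that a shortest weakly open walk is a path. Suppose $v$ occurs twice. Delete the part in between and merge the two occurrences. If the merged occurrence is an interior non-collider, so was one of the originals, and $v\notin S$. If it is a collider, then following the original walk from the first occurrence leads along forward arrows to a collider, and $v\in An(S)$. An endpoint needs no check. The shorter walk is thus weakly open, a contradiction. ∎

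The remaining proofs use two further observations about a walk between $a$ and $b$ that is open given $S$.

- **(W1)** It contains a subwalk between $a$ and $b$ with neither node in its interior. So the existence of an open walk does not depend on whether $a$ or $b$ belongs to $S$.
- **(W2)** It lies in $An(S\cup\{a,b\})$. Indeed, following outgoing arrows along the walk from any occurrence ends at a collider or an endpoint.

### 5.3 Proof of Theorem 3.2

This is the moralization argument of Lauritzen et al. (1990), written with walks. The stated condition says that $\mathcal M_k$ has a walk from $j$ to $k$ whose interior, possibly empty, lies in $E_k$. By (3) and (W1), we must show that this happens exactly when $\mathcal G$ has a walk from $j$ to $k$ that is open given $[k]$.

Take such an open walk, with $j$ and $k$ only at its ends. By (W2) it lies in $A_k$. Colliders are never consecutive, and the two neighbours of a collider are equal or joined in $\mathcal M_k$. Deleting the colliders and merging consecutive equal nodes leaves a walk in $\mathcal M_k$ with interior in $E_k$.

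Conversely, take such a walk in $\mathcal M_k$. Replace each edge $\{u,w\}$ absent from $\mathcal G$ by $u\to v\leftarrow w$ with $v\in A_k$. In the resulting walk, the interior non-colliders lie in $E_k$ and the colliders lie in $An([k])$. It is weakly open given $[k]$, and Lemma 5.1 applies. ∎

### 5.4 Proof of Theorem 3.3

For any DAG $\mathcal D$ on $[d]$, let $\widehat{\mathcal D}$ be the graph defined by the right side of (3), so that $\widehat{\mathcal G}=\mathcal H_\pi$. We first record that

$$\text{if no backward edge starts at a node}\ge m,\text{ then }m\text{ has the same parents in }\mathcal D\text{ and }\widehat{\mathcal D}. \tag{4}$$

Indeed, $An([m])=[m]$ in this case. By (W2), a walk from $j<m$ to $m$ that is open given $S_{jm}$ stays in $[m]$. As in Step 1, the node before its first visit to $m$ is a parent of $m$ and equals $j$. Conversely, each parent of $m$ is smaller than $m$, and its edge is an open walk.

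Suppose $\mathcal D$ has a backward edge. We select one as in Chickering (2002). Let $k$ be the largest node at which a backward edge starts, and let $s<k$ be its smallest descendant. Let $k\to c$ begin a longest directed path from $k$ to $s$. By the choice of $k$, all descendants of a node larger than $k$ are larger than $k$. So $c<k$, and no parent of $k$ or $c$ exceeds $k$.

Form $\mathcal D'$ by adding the missing edges $u\to c$ for $u\in Pa(k)$ and $u\to k$ for $u\in Pa(c)\setminus\{k\}$. None of these nodes $u$ descends from $k$, by acyclicity and the choice of a longest path. Every new edge thus runs from a non-descendant of $k$ to a descendant. Hence $\mathcal D'$ is acyclic and $k$ has the same descendants as before.

We claim that $\widehat{\mathcal D'}=\widehat{\mathcal D}$. Adding edges destroys no open walk, so it suffices to show that each edge $j\to m$ of $\widehat{\mathcal D'}$ belongs to $\widehat{\mathcal D}$.

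- If $m>k$, this follows from (4).
- If $m<s$, then $k,c\notin An([m])$ in $\mathcal D'$. By (W2), the open walk uses no new edge.
- If $s\le m\le k$, then by (W1) we may condition on $S=[m]\setminus\{k\}$. In the open walk, replace each new edge $u\to c$ by $u\to k\to c$, and each new edge $u\to k$ by $u\to c\leftarrow k$. These are the two walks of Step 2. Since $k\notin S$, it was never a collider, so no existing occurrence changes its status. Since $c$ is an ancestor of $s\in S$, the new walk is weakly open in $\mathcal D$, and Lemma 5.1 applies.

The edge $k\to c$ is covered in $\mathcal D'$. By Lemma 3.1, reversing it leaves $\widehat{\mathcal D'}$ unchanged. Now one fewer backward edge starts at $k$, and none starts at a larger node. Starting from $\mathcal G$, the process therefore ends at a DAG $\mathcal D$ with no backward edges and with $\widehat{\mathcal D}=\widehat{\mathcal G}$. By (4), $\mathcal D=\widehat{\mathcal G}=\mathcal H_\pi$. ∎

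This argument is purely graphical and also gives Meek's conjecture. Suppose every d-separation of a DAG $\mathcal K$ holds in $\mathcal G$, and order the nodes topologically for $\mathcal K$. Then $\widehat{\mathcal G}\subseteq\widehat{\mathcal K}=\mathcal K$, so we reach $\mathcal K$ by passing to $\widehat{\mathcal G}$ and adding the remaining edges. No step creates a d-separation, so those of $\mathcal K$ hold throughout.
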